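\documentclass[a4paper,12pt]{amsart}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=black,citecolor=blue]{hyperref}

\newcommand\Q{\mathbb{Q}}
\newcommand\R{\mathbb{R}}
\newcommand\C{\mathbb{C}}
\newcommand\Z{\mathbb{Z}}
\newcommand\N{\mathbb{N}}
\newcommand\Qb{\overline{\mathbb{Q}}}
\newcommand\Lh{\widehat{L}}
\newcommand\cO{\mathcal{O}}
\DeclareMathOperator\lin{lin}
\DeclareMathOperator\lspan{span}
\DeclareMathOperator\diag{diag}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{Thm}[equation]{Theorem}
\newtheorem{Prop}[equation]{Proposition}
\newtheorem{Cor}[equation]{Corollary}
\newtheorem{Lem}[equation]{Lemma}
\theoremstyle{definition}
\newtheorem{Def}[equation]{Definition}
\newtheorem{Rem}[equation]{Remark}
\newtheorem{Exm}[equation]{Example}

\title[Rational infeasibility certificates and Galois conjugation]
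{Semidefinite programming: rational infeasibility certificates and Galois conjugation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Every infeasible linear matrix inequality has a sums of squares certificate of infeasibility with real coefficients. We determine when, for rational data, it has one with rational coefficients. The only obstruction is what we call a twisted solution, which is assembled from pieces that are positive under different real embeddings of number fields. It excludes certificates of every degree, and it first occurs for $4\times4$ matrices in two variables. The existence of a rational certificate is decidable but co-NP-hard, and it is always restored by adding the $2\times2$ minors. The same obstruction gives a negative answer to a question of Powers on Archimedean quadratic modules.
\end{abstract}

\maketitle

\section{Introduction}
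A claim that an optimization problem has no feasible point should come with a proof that can be checked exactly. If the data are rational, one would like this proof to be rational as well. In linear programming, Farkas' lemma delivers such a proof.

In \emph{semidefinite programming}, two things go wrong. First, a weakly infeasible program has no linear certificate at all. Klep and Schweighofer \cite{KS} repaired this by allowing polynomial multipliers: a linear matrix inequality $A(x)\succeq0$ is infeasible if and only if there is an identity
\begin{equation}\label{eq:cert}
-1=\sum_i p_i(x)^2+\sum_j v_j(x)^TA(x)\,v_j(x)
\end{equation}
with real polynomials $p_i$ and real polynomial vectors $v_j$. Second, a linear certificate may exist and be forced to be irrational. Naldi and Sinn \cite{NS} showed that this does not happen for stably infeasible programs, and that it does happen for a strongly infeasible program of size $6$ derived from a quartic of Scheiderer.

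We ask whether the remedy for the first defect also cures the second: \emph{which infeasible rational linear matrix inequalities admit an identity \eqref{eq:cert} with rational coefficients, in any degree?}

The answer rests on a principle of convexity. If a linear space of symmetric matrices contains one matrix that is positive semidefinite with kernel $V$, and another that is positive definite on $V$, then it contains a positive definite matrix. When $V$ is defined over a number field, the two hypotheses may hold under two \emph{different} real embeddings. The conclusion can then be false, but no rational identity \eqref{eq:cert} detects this. We prove that this effect, applied recursively to the homogenized program, is the only obstruction.

\subsection{Main results}
Section~\ref{sec:certs} fixes the setup and presents a strongly infeasible program with no rational certificate of any degree (Example~\ref{exm:wedges}).

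In Section~\ref{sec:alt}, we introduce twisted solutions (Definition~\ref{def:twisted}). Our main result is Theorem~\ref{thm:main}: a rational linear matrix inequality has either a rational certificate or a twisted solution, and never both. We deduce that the program of Naldi and Sinn has no rational certificate of any degree (Example~\ref{exm:NS}). On the other hand, all infeasible rational programs of size at most $3$, or in one variable, have one (Proposition~\ref{prop:small}).

Section~\ref{sec:complexity} is about deciding the alternative. Theorem~\ref{thm:bound} shows that it is decidable, and that a rational certificate, if there is one, exists in a degree that depends only on the size and the number of variables. This bound is computable, but we do not make it explicit. By Theorem~\ref{thm:hard}, the problem is co-NP-hard, even for programs with a real linear certificate.

In Section~\ref{sec:poly}, we turn to polynomial inequalities. Theorem~\ref{thm:powers} exhibits four rational polynomials in two variables whose quadratic module is Archimedean over $\R$ and not over $\Q$. Theorem~\ref{thm:minors} shows that both failures disappear once $2\times2$ minors, or products of two constraints, are allowed.

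\subsection{Previous work}
Exact real certificates of infeasibility are given in \cite{Ramana,KS,LiuPataki,NS}. They are solutions of systems with rational data, but they need not be rational. The result closest to ours is \cite[Example~3.8]{NS}, which concerns linear certificates only. We know of no earlier treatment of \eqref{eq:cert} over $\Q$ in unbounded degree. We use the homogenization of \cite[Corollary~4.6]{NS} throughout.

Hillar \cite{Hillar} proved that sums of squares descend to $\Q$ from totally real fields, and Scheiderer \cite{Scheiderer} that they do not descend from $\R$. Powers \cite{Powers} proved Schm\"udgen's theorem over $\Q$, as well as Putinar's theorem with a ball constraint among the generators. She asked whether the Archimedean property descends from $\R$ to $\Q$ \cite[Remark~1]{Powers}. Further positive results on rational certificates are in \cite{JP23,BKM,KOP}, and the last of these papers leaves her question open. If products of arbitrarily many constraints are allowed, the Krivine--Stengle Positivstellensatz gives rational certificates of infeasibility.

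Our tools from real algebra are classical: semiorderings and the local-global principle of Br\"ocker and Prestel \cite{Broecker,Prestel}. Jacobi and Prestel \cite{JP01} applied them to quadratic modules over $\R$, and semiorderings were used for real linear matrix inequalities in \cite{KS11}. It is also classical that a totally indefinite form over $\Q(x)$ need not be weakly isotropic, see \cite{Prestel}. Lemma~\ref{lem:descent} is an instance of this phenomenon, and the parity arguments below are variants of Springer's theorem on residue forms.

\section{Certificates over the ground field}\label{sec:certs}
We first reformulate the existence of a certificate in terms of quadratic forms, and then give an elementary example. All fields have characteristic zero. The facts that we quote from real algebra are stated in Appendix~\ref{sec:app}.

\subsection{Types of certificates}
We identify a symmetric matrix $X$ with the quadratic form $X[w]=w^TXw$. A field as a subscript on a vector space denotes extension of scalars. For a field $F$ and a symmetric $d\times d$ matrix $G$ over $F[x]=F[x_1,\dots,x_n]$, the \emph{quadratic module} of $G$ is
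\[
M_F(G)=\Big\{\sum_i p_i^2+\sum_j G[v_j] \;:\; p_i\in F[x],\ v_j\in F[x]^d\Big\}.
\]
A \emph{pencil} of size $d$ over $F$ is such a matrix of the form $A(x)=A_0+x_1A_1+\dots+x_nA_n$. It parametrizes an affine space $L$ with direction $\lin(L)=\lspan(A_1,\dots,A_n)$. Its \emph{homogenization} is the space
\[
\Lh=\lspan(A_0\oplus1,\;A_1\oplus0,\;\dots,\;A_n\oplus0)
\]
of forms on $F^{d+1}$. We write $x_0(X)$ for the last diagonal entry of $X\in\Lh$. A real pencil is \emph{feasible} if $A(\xi)\succeq0$ for some $\xi\in\R^n$. Equivalently, $\Lh$ contains a positive semidefinite $X$ with $x_0(X)\neq0$.

\begin{Def}
A \emph{certificate} for $A$ over $F$ is an identity \eqref{eq:cert} with coefficients in $F$. Its \emph{degree} is the largest degree of the $p_i$ and $v_j$. It is \emph{linear} if its degree is zero, and \emph{rational} if $F=\Q$.
\end{Def}

A real certificate exists exactly when $A$ is infeasible \cite[\S4.3]{KS}. A real linear certificate exists exactly when $A$ is strongly infeasible, that is, when $L$ has positive distance from the semidefinite cone \cite[Lemma~3.1.1]{KS}.

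\begin{Def}
A form $X$ over a field $E$ is \emph{strongly anisotropic} if $\sum_jX[w_j]=0$ implies that all $w_j$ are zero. We call $X$ \emph{formally semidefinite} if $\sum_jX[w_j]=0$ implies that all $w_j$ lie in $\ker X$.
\end{Def}

Both properties are preserved by nonzero scalar factors. They are also preserved by adjoining indeterminates to $E$, as one sees by clearing denominators and comparing leading coefficients. The restriction of a formally semidefinite $X$ to a subspace $V$ is formally semidefinite with kernel $V\cap\ker X$.

\begin{Lem}\label{lem:point}
A pencil $A$ has no certificate over $F$ if and only if there are a field $E\supset F$ and $\xi\in E^n$ such that $X=A(\xi)\oplus1$ is formally semidefinite.
\end{Lem}

\begin{proof}
A certificate, evaluated at $\xi$, gives a vanishing sum of values of $X$ in which $X[e_{d+1}]=1$ occurs. So $X$ is not formally semidefinite.

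If there is no certificate, take $E=F(\xi)$ and a semiordering $S$ as in Theorem~\ref{thm:semi}(1) for $M_F(A)$. Clearing denominators shows that all values of $X$ lie in $S$. Hence $\sum_jX[w_j]=0$ forces $X[w_j]=0$ for all $j$. If some $w_j$ were not in $\ker X$, then $X$ would contain a hyperbolic plane and take the value $-1\notin S$.
\end{proof}

\begin{Rem}
Facial reduction on $\Lh$, as in \cite{NS}, gives another type of certificate. It consists of matrices $C_1,\dots,C_k\succeq0$ such that, with $\Lh_i=\{X\in\Lh: XC_1=\dots=XC_i=0\}$, each $C_i$ is orthogonal to $\Lh_{i-1}$ and $x_0$ vanishes on $\Lh_k$. If the $C_i$ are rational, they are sums of matrices $ww^T$ with $w$ rational. By induction, every formally semidefinite $X\in\Lh_E$ then lies in $(\Lh_k)_E$, and Lemma~\ref{lem:point} yields a rational certificate. So our negative results also exclude rational facial reduction certificates.
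\end{Rem}

\subsection{Two disjoint wedges}
The following lemma uses both real embeddings of $\Q(\sqrt2)$, one in each half of its proof.

\begin{Lem}\label{lem:descent}
Let $p=x^2-2y^2$ and let $\sigma_1,\dots,\sigma_4$ be sums of squares in $\Q[x,y]$. If
$\sigma_1x+\sigma_2y+p\,(\sigma_3x-\sigma_4y)=0$, then all $\sigma_i$ are zero.
\end{Lem}

\begin{proof}
On the open ray through $(\sqrt2,1)$ we have $p=0$ and $x,y>0$. So the polynomials whose squares make up $\sigma_1$ and $\sigma_2$ vanish there. Being rational, they are divisible by $p$. Dividing the identity by $p$, we see that $\sigma_3x-\sigma_4y$ vanishes on the open ray through $(\sqrt2,-1)$, where $x,-y>0$. So the polynomials making up $\sigma_3$ and $\sigma_4$ are divisible by $p$ as well. The $\sigma_i/p^2$ satisfy the hypothesis again, so every power of $p$ divides the $\sigma_i$.
\end{proof}

\begin{Exm}\label{exm:wedges}
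Consider the pencil $A=A'\oplus A''$ with
\[
A'=\begin{pmatrix}x-1&2y\\2y&2x-2\end{pmatrix},\qquad
A''=\begin{pmatrix}2y&x\\x&y\end{pmatrix}.
\]
The blocks define the wedges $x-1\ge\sqrt2\,|y|$ and $\sqrt2\,y\ge|x|$. The pencil is strongly infeasible, since
\[
\tfrac14A'[(\sqrt2,-1)]+\tfrac1{2\sqrt2}A''[(1,-\sqrt2)]=(x-1-\sqrt2y)+(\sqrt2y-x)=-1.
\]
Over $\Q(x,y)$, the linear part of $A$ is congruent to $\diag(2x,\,xp,\,y,\,-yp)$, which is strongly anisotropic by Lemma~\ref{lem:descent}. Hence, for rational polynomial vectors $v_j$ that are not all zero, the terms of top degree in $\sum_jA[v_j]$ do not cancel, and this sum has odd degree. But $1+\sum_ip_i^2$ is nonzero of even degree. So $A$ has no rational certificate.
\end{Exm}

\section{A theorem of the alternative}\label{sec:alt}
In this section, we isolate the mechanism behind Example~\ref{exm:wedges} and prove that there is no other.

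\subsection{Twisted solutions}
Let $U$ be a linear space of forms on a finite-dimensional vector space $W\ne0$ over a field $K$. For a subspace $V\subset W$, we put
\[
U|_V=\{X|_V:X\in U\},\qquad U/V=\{X\in U: V\subset\ker X\},
\]
and we regard $U/V$ as a space of forms on $W/V$. Both constructions commute with extension of scalars. We say that $U$ is \emph{definite at an ordering} of $K$ if $U_R$ contains a positive definite form, where $R$ is the real closure of $K$ at this ordering. For a number field, the orderings are the real embeddings, and by density the form can be chosen in $U$.

\begin{Rem}\label{rem:glue}
If $U/V$ and $U|_V$ are definite at the \emph{same} ordering, then so is $U$. Indeed, let $X\succeq0$ have kernel $V$ and let $Y$ be positive definite on $V$. The $Y$-orthogonal complement of $V$ is also $X$-orthogonal to $V$, and $X$ is positive definite on it. So $sX+Y\succ0$ for large $s$.
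\end{Rem}

We now drop the requirement that the orderings agree.

\begin{Def}\label{def:twisted}
By recursion on $\dim W$, we call $U$ \emph{twisted definite} over $K$ if
\begin{enumerate}
\item[(a)] $U$ is definite at some ordering of $K$, or
\item[(b)] there are a finite extension $K'\supset K$ and a subspace $0\neq V\subsetneq W_{K'}$ such that $U_{K'}/V$ and $U_{K'}|_V$ are both twisted definite over $K'$.
\end{enumerate}
A \emph{twisted solution} of a pencil $A$ over $F$ consists of a finite extension $K\supset F$ and a subspace $N\subset K^d\oplus0$ such that $\Lh_K/N$ is twisted definite over $K$, together with the data that occur in the recursion.
\end{Def}

For $F=\Q$, a twisted solution is a finite object: a binary tree of number fields and subspaces with at most $d+1$ leaves, and a real embedding at each leaf. A real algebraic solution $\xi$ of $A(x)\succeq0$ gives a tree with one leaf, where $K=\Q(\xi)$ and $N=\ker A(\xi)$.

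To obtain degree bounds later, we need more ground fields than $\Q$. A valuation is \emph{real} if its residue field can be ordered. We call a field \emph{admissible} if its henselization at every nontrivial real valuation is real closed. Number fields are admissible, because they have no such valuations. Finite extensions of admissible fields are admissible by Lemma~\ref{lem:admissible}.

\begin{Thm}\label{thm:main}
Let $A$ be a pencil over $F$, where $F$ is $\Q$ or any other admissible field. Exactly one of the following holds:
\begin{enumerate}
\item $A$ has a certificate over $F$.
\item $A$ has a twisted solution.
\end{enumerate}
\end{Thm}

We prove one lemma for each direction.

\begin{Lem}\label{lem:sound}
Let $U$ be twisted definite over $K$, with basis $B_1,\dots,B_m$. Then the generic form $B(z)=\sum_iz_iB_i$ is strongly anisotropic over $K(z_1,\dots,z_m)$.
\end{Lem}

\begin{proof}
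It suffices to find a field $E\supset K$ and $\zeta\in E^m$ such that $B(\zeta)$ is strongly anisotropic. Indeed, suppose that $\sum_jB(z)[w_j(z)]=0$ for polynomial vectors $w_j$, not all zero. Substituting $\zeta+z$ for $z$ and taking the terms of lowest degree gives a nontrivial relation $\sum_jB(\zeta)[w_j'(z)]=0$ over $E(z)$, which is impossible.

In case (a), we take for $E$ a real closure of $K$. In case (b), we use induction on $\dim W$. Take generic forms of $U_{K'}/V$ and $U_{K'}|_V$ in disjoint sets of variables, and let $E$ be the rational function field over $K'$ in all these variables. We obtain $X,Y\in U_E$ such that $V_E\subset\ker X$, the form $X$ is strongly anisotropic on $W_E/V_E$, and $Y$ is strongly anisotropic on $V_E$.

Let $V'$ be the $Y$-orthogonal complement of $V_E$. The decomposition $W_E=V_E\oplus V'$ is orthogonal for both forms. For a new variable $s$ and polynomial vectors $a_j\in V_E[s]$ and $b_j\in V'[s]$, we have
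\[
\sum_j(sX+Y)[a_j+b_j]=\sum_jY[a_j]+\sum_j(sX+Y)[b_j].
\]
The first sum on the right is nonzero of even degree in $s$, unless all $a_j$ vanish. The second is nonzero of odd degree, unless all $b_j$ vanish. So $sX+Y\in U_{E(s)}$ is strongly anisotropic.
\end{proof}

Let $E\supset K$ be a field and $E_0$ the algebraic closure of $K$ in $E$. The \emph{constant kernel} of a form $X$ on $W_E$ is $\ker_0X=\ker X\cap W_{E_0}$. Write $X=\sum_jc_jY_j$ with forms $Y_j$ over $E_0$ and $c_j\in E$ linearly independent over $E_0$. Then $\ker_0X=\bigcap_j\ker Y_j$. Since $E/E_0$ is a regular extension, the $c_j$ stay independent over every algebraic extension of $E_0$. So the condition $\ker_0X=0$ is preserved when $E$ is enlarged.

\begin{Lem}\label{lem:complete}
Let $K$ be admissible. If there are a field $E\supset K$ and a formally semidefinite $X\in U_E$ with $\ker_0X=0$, then $U$ is twisted definite over $K$.
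\end{Lem}

\begin{proof}
We use induction on $\dim W$. Among all pairs $(E,X)$ as in the statement, choose one for which the transcendence degree of $E$ over $K$ is minimal. It is finite, since the entries of $X$ generate a suitable field. Note that $X\neq0$.

Apply Theorem~\ref{thm:BP} to the form induced by $X$ on $W_E/\ker X$. It gives a field $E'$ over which $X$ is still formally semidefinite, and which is either a real closure of $E$ or the henselization of $E$ at a nontrivial real valuation $\nu$. We still have $\ker_0X=0$ over $E'$.

\emph{Case 1: $E'$ is a real closure, or $\nu$ is nontrivial on $K$.} Then $E'$ contains a real closed algebraic extension $R$ of $K$. In the second situation, this is the henselization of $K$. Suppose that $U_R$ contains no positive definite form. By convex separation and Tarski's transfer principle, a nonzero positive semidefinite matrix $\sum_jw_jw_j^T$ with $w_j\in W_R$ is orthogonal to $U$. Then $\sum_jX[w_j]=0$, so all $w_j$ lie in $\ker_0X=0$. This contradiction shows that (a) holds.

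\emph{Case 2: $\nu$ is trivial on $K$.} The residue field $k$ of $\nu$ contains $K$, and its transcendence degree over $K$ is smaller than that of $E$. Scale $X$ so that its coordinates in a basis of $U$ lie in the valuation ring and one of them is a unit. Let $\overline X\in U_k$ be the reduction of $X$, which is nonzero.

We claim that $\overline X$ is formally semidefinite. Choose a subspace $W'\subset W$, spanned by part of a basis, with $W_k=W'_k\oplus\ker\overline X$. Then $\overline X$ is nondegenerate on $W'_k$. So $X$ is nondegenerate on $W'_{E'}$, and hence strongly anisotropic there. A nontrivial solution of $\sum_j\overline X[w_j]=0$ in $W'_k$ would be a smooth point of this quadric, and Hensel's lemma would lift it to a nontrivial solution of $\sum_jX[w_j]=0$ in $W'_{E'}$. This proves the claim.

By minimality, $\ker_0\overline X\ne0$. Choose a basis of it, let $K'\subset k$ be a finite extension of $K$ over which this basis is defined, and let $V\subset W_{K'}$ be its span. Then $0\ne V\neq W_{K'}$. The form $\overline X$ is a formally semidefinite element of $(U_{K'}/V)_k$ with zero constant kernel. By induction, $U_{K'}/V$ is twisted definite over $K'$.

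By Hensel's lemma, $K'$ also embeds into $E'$ over $K$. The restriction of $X$ to $V_{E'}$ is formally semidefinite with kernel $V_{E'}\cap\ker X$, so its constant kernel is zero. By induction, $U_{K'}|_V$ is twisted definite over $K'$ as well, and (b) holds.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Given a twisted solution $(K,N)$, Lemma~\ref{lem:sound} provides a field $E\supset K$ and a formally semidefinite $X\in\Lh_E$ with kernel $N_E$. As $e_{d+1}\notin N_E$, we can scale $X$ so that $x_0(X)=1$. By Lemma~\ref{lem:point}, there is no certificate.

Conversely, suppose that there is no certificate, and take $X=A(\xi)\oplus1$ over $E$ from Lemma~\ref{lem:point}. Choose a basis of $\ker_0X$, a finite extension $K\subset E$ of $F$ over which it is defined, and let $N\subset K^d\oplus0$ be its span. Then $X$ is a formally semidefinite element of $(\Lh_K/N)_E$ with zero constant kernel, and Lemma~\ref{lem:complete} applies.
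\end{proof}

\subsection{Obstructions at infinity}
The next criterion depends only on $\lin(L)$, so it applies to all rational translates of $L$ at once.

\begin{Cor}\label{cor:totreal}
Let $A$ be a rational pencil. Suppose that $\lin(L)_\R$ contains a positive semidefinite matrix $X$ whose entries are totally real algebraic numbers and whose kernel contains no nonzero rational vector. Then $A$ has no rational certificate.
\end{Cor}

\begin{proof}
Let $K$ be a totally real Galois number field containing the entries of $X$. Each conjugate of $X$ lies in $\lin(L)_K$ and is positive semidefinite at some ordering of $K$. The common kernel of the conjugates is defined over $\Q$, so it is zero.

Any space $U$ that contains forms $X_1,\dots,X_m$ with zero common kernel, each positive semidefinite at some ordering, is twisted definite. Indeed, assume $X_1\neq0$ and put $V=\ker X_1$. If $V=0$, then (a) holds. Otherwise $U/V$ satisfies (a), and $U|_V$ is twisted definite by induction, because $X_i|_V$ has kernel $V\cap\ker X_i$.

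So $\lin(L)_K$ is twisted definite. Now take $V=Ke_{d+1}$. Then $\Lh_K/V=\lin(L)_K$, and $\Lh_K|_V$ is definite at every ordering. Thus $N=0$ gives a twisted solution.
\end{proof}

In Example~\ref{exm:wedges}, we can take for $X$ the linear part of $A$ at $(\sqrt2,1)$.

\begin{Exm}[Example~3.8 in \cite{NS}]\label{exm:NS}
The polynomial $z^4-z+1$ has Galois group $S_4$ and roots $\alpha_1$, $\alpha_2=\overline{\alpha_1}$, $\alpha_3$, $\alpha_4=\overline{\alpha_3}$. Scheiderer's quartic is $f=\prod_i(x+\alpha_iy+\alpha_i^2z)$, see \cite[Example~2.8]{Scheiderer}. Let $v$ be the vector of the six quadratic monomials, and let $L'$ be the span of the symmetric matrices $M$ with $M[v]=f$. Naldi and Sinn show that $L=(L')^\perp-I_6$ is strongly infeasible and has no rational linear certificate. We claim that it has no rational certificate at all.

The four lines of $f$ meet in the six points $q_{ij}=(\alpha_i\alpha_j,-\alpha_i-\alpha_j,1)$. Put
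\[
X=v(q_{12})v(q_{12})^T+v(q_{34})v(q_{34})^T.
\]
This matrix lies in $\lin(L)_\R$ because $f(q_{ij})=0$, and it is positive semidefinite because $q_{12}$ and $q_{34}$ are real. Complex conjugation exchanges $q_{13}$ with $q_{24}$ and $q_{14}$ with $q_{23}$, so the other two conjugates of $X$ are real too. A rational vector in $\ker X$ is a rational quadratic form that vanishes at $q_{12}$, and hence at all $q_{ij}$. It vanishes at three points of each of the four lines, so it is zero. Corollary~\ref{cor:totreal} proves the claim.
\end{Exm}

\subsection{Small programs}
Example~\ref{exm:wedges} is minimal both in size and in the number of variables.

\begin{Prop}\label{prop:small}
Every infeasible rational pencil with $d\le3$ or $n\le1$ has a rational certificate.
\end{Prop}

\begin{proof}
Suppose that $U=\Lh_K/N$ is twisted definite. Since $A$ is infeasible, $U$ is not definite at any ordering. So it satisfies (b), and after enlarging $K$ we may assume that $K'=K$.

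Let $n\le1$. Twisted definite spaces are nonzero, so a space that satisfies (b) has dimension at least $2$. As $\dim U\le2$, both $U/V$ and $U|_V$ have dimension one and satisfy (a). A generator of $U/V$ is semidefinite at some ordering, so infeasibility forces it to be a multiple of the rational matrix $A_1\oplus0$. Hence $U/V$ is definite at every ordering, and Remark~\ref{rem:glue} gives a contradiction.

Let $d\le3$. A nonzero space of forms on a line is definite at every ordering. By Remark~\ref{rem:glue} and induction, a twisted definite space with $\dim W\le3$ therefore satisfies (a). The same argument leaves only the case $d=3$, $N=0$ and $\dim V=2$.

In this case, there are real embeddings $\sigma_1,\sigma_2$ of $K$ and $X,Y\in\Lh_\R$ such that $X\succeq0$ has kernel $(\sigma_1V)_\R$ and $Y$ is positive definite on $(\sigma_2V)_\R$. Infeasibility gives $x_0(X)=0$. So we may view $X$ as an element of $\lin(L)_\R$, and $V=\lspan(v,e_4)$ with $v\in K^3$. If $X[\sigma_2v]=0$, the two real planes coincide and $sX+Y\succ0$ for large $s$. Otherwise $A_i[v]\ne0$ for some $i\geq1$. Then $A_i[\sigma_1v]\neq0$, so one of the matrices $sX\pm A_i\in\lin(L)_\R$ is positive definite for large $s$. Either way $A$ is feasible, a contradiction.
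\end{proof}

In particular, raising the degree does sometimes restore rationality.

\begin{Exm}
Let $v=(1,\theta,\theta^2)$ with $\theta=\sqrt[3]2$, and let
\[
A=\begin{pmatrix}-1-4x&-z&y\\-z&-2y&x\\y&x&z\end{pmatrix}.
\]
Then $A[v]=-1$, so $A$ has a rational certificate by Proposition~\ref{prop:small}. Let $v'$ be a nonreal conjugate of $v$. The orthogonal complement of $\lin(L)_\R$ consists of the matrices $a\,vv^T+\operatorname{Re}(b\,v'v'^T)$ with $a\in\R$ and $b\in\C$. They are indefinite for $b\ne0$, and no nonzero multiple of $vv^T$ is rational. So no rational certificate is linear.
\end{Exm}

\section{Complexity}\label{sec:complexity}
We now consider the problem of deciding, in the Turing model, whether a given rational pencil has a rational certificate.

\subsection{Decidability and degree bounds}
\begin{Thm}\label{thm:bound}
The existence of a rational certificate is decidable. Moreover, there is a computable function $D(d,n)$ such that every rational pencil of size $d$ in $n$ variables has either a rational certificate of degree at most $D(d,n)$, or a twisted solution all of whose fields have degree at most $D(d,n)$.
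\end{Thm}

\begin{proof}
Rational certificates and twisted solutions can both be enumerated and verified. By Theorem~\ref{thm:main}, exactly one of the two searches succeeds.

Let $\mathcal T$ be the theory of ordered fields $F$ that are dense in their real closure $R$ and in which every positive element is a sum of four squares. Density is expressed by one axiom for each $m$: for every monic $f\in F[z]$ of degree $m$ and every $\varepsilon>0$ in $F$, there are $a_1,\dots,a_m\in F$ such that each root of $f$ in $R$ is within $\varepsilon$ of some $a_i$. By quantifier elimination, the last clause is equivalent to a quantifier-free formula. So $\mathcal T$ is recursively axiomatized. The field $\Q$ is a model, and all models are admissible by Lemma~\ref{lem:admissible}.

Fix $d$ and $n$. Let $\varphi_D(A)$ say that $A$ has a certificate of degree at most $D$ with at most $D$ summands. Let $\psi_D(A)$ say that $A$ has a twisted solution all of whose fields have degree at most $D$ over $F$. Both are first-order conditions on the entries of $A_0,\dots,A_n$. For $\psi_D$, note that there are finitely many shapes of trees, and that finite extensions and their inclusions are described by structure constants and matrices. Since $F$ has only one ordering, condition (a) says that $U_R$ contains a positive definite form for some $F$-embedding $K\to R$. Here quantifier elimination applies again.

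By Theorem~\ref{thm:main}, every pencil over every model of $\mathcal T$ satisfies $\varphi_D\vee\psi_D$ for some $D$. By the compactness theorem, $\mathcal T$ proves $\forall A\,(\varphi_D\vee\psi_D)$ for a single $D$. We can find such a $D$ by enumerating proofs.
\end{proof}

\subsection{Hardness}
Semidefinite feasibility is not NP-complete unless $\text{NP}=\text{co-NP}$ \cite{Ramana}. Twisted solutions, in contrast, can encode Boolean choices.

\begin{Thm}\label{thm:hard}
From a 3-CNF formula $\Phi$, one can compute in polynomial time a strongly infeasible rational pencil that has a rational certificate if and only if $\Phi$ is unsatisfiable. In particular, the existence of a rational certificate is co-NP-hard.
\end{Thm}

The proof needs a necessary condition for twisted definiteness, a supply of number fields, and a gadget. We regard $\Qb$ as a subfield of $\C$.

\begin{Lem}\label{lem:flag}
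Let $U$ be twisted definite over a number field $K\subset\Qb$. Then there are subspaces $W_{\Qb}=V_0\supsetneq\dots\supsetneq V_k=0$ and forms $X_1,\dots,X_k\in U_{\Qb}$ with the following property. For each $i$, both $V_{i-1}$ and $X_i$ are defined over a number field $K_i$ with $K\subset K_i\subset\Qb$, and $X_i|_{V_{i-1}}$ has kernel $V_i$ and is positive semidefinite at some ordering of $K_i$.
\end{Lem}

\begin{proof}
In case (a), take $k=1$. In case (b), embed $K'$ into $\Qb$ over $K$ and use induction. Take the preimage of the flag for $U_{K'}/V$, continue it by the flag for $U_{K'}|_V$, and lift the forms of the latter to $U_{K_i}$.
\end{proof}

\begin{Lem}\label{lem:quintics}
In time polynomial in $m$, one can compute monic quintics $f_1,\dots,f_m\in\Z[z]$, each with exactly three real roots, whose product has Galois group $S_5^m$.
\end{Lem}

\begin{proof}
Let $p_1,q_1,\dots,p_m,q_m$ be the first $2m$ primes greater than $3$, and let $P$ be their product. We require $f_g$ to be irreducible modulo $p_g$, to be an irreducible quadratic times three distinct linear factors modulo $q_g$, and to equal $z(z-1)\cdots(z-4)$ modulo the other primes in the list. A suitable class modulo $P$ is found by exhaustive search modulo each prime and Chinese remaindering.

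Choose $f_g$ monic in this class, with coefficients within $P$ of those of $z^5-r^4z$, where $r=cP$. The coefficients of $r^{-5}f_g(rz)$ are within $1/c$ of those of $z^5-z$. So $f_g$ has exactly three real roots if $c$ is a large absolute constant. The Frobenius elements at $p_g$ and $q_g$ act as a $5$-cycle and a transposition on the roots of $f_g$, and trivially on all other roots. Together, they generate $S_5^m$.
\end{proof}

Let $f$ be one of these quintics, with real roots $\alpha_1,\alpha_2,\alpha_3$ and nonreal roots $\alpha_4,\alpha_5$. Complex conjugation acts as the transposition $(4\,5)$. For each of the ten edges $e=ij$ of the complete graph on $\{1,\dots,5\}$ and for $t\in\C^{10}$, put
\[
\lambda_e(t)=\sum_{k=0}^9(\alpha_i+\alpha_j)^k\,t_k,\qquad \delta_e=-(\alpha_i-\alpha_j)^2 .
\]
The ten sums $\alpha_i+\alpha_j$ are distinct. For instance, applying $(4\,5)$ to $\alpha_1+\alpha_2=\alpha_3+\alpha_4$ would give $\alpha_4=\alpha_5$. So the $\lambda_e$ are linearly independent, and $\delta_{ij}\in\Q(\alpha_i+\alpha_j)$. The expression
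\[
T(t)[u,w]=\sum_e\lambda_e(t)\big(\lambda_e(u)^2+\delta_e\lambda_e(w)^2\big),\qquad u,w\in\C^{10},
\]
is Galois invariant. It defines a rational pencil $T$ of size $20$ in $10$ variables.

Let $W_e\subset\C^{20}$ be the plane on which $\lambda_{e'}(u)$ and $\lambda_{e'}(w)$ vanish for all $e'\ne e$. These planes decompose $T$ into blocks, and the Galois group permutes them as it permutes the edges. For a set $\Sigma$ of edges, put $W(\Sigma)=\bigoplus_{e\notin\Sigma}W_e$. Note that $\delta_{45}>0$, while $\delta_{12},\delta_{13},\delta_{23}<0$.

\begin{Lem}\label{lem:gadget}
Let $\Sigma$ be a matching that is invariant under $(4\,5)$. Let $t$ be real, and suppose that $T(t)$ is positive semidefinite on the real points of $W(\Sigma)$. Then the kernel of $T(t)|_{W(\Sigma)}$ is $W(\Sigma')$ for a matching $\Sigma'$.
\end{Lem}

\begin{proof}
Let $e\notin\Sigma\cup\{45\}$, and suppose that $\lambda_e(t)\ne0$. If $e\in\{12,13,23\}$, then $T(t)$ is indefinite on the real plane $W_e$. Otherwise $e$ is $i4$ or $i5$ with $i\le3$. On the real points of $W_{i4}\oplus W_{i5}$ with $w=0$, the form is then $2\operatorname{Re}\big(\lambda_e(t)\lambda_e(u)^2\big)$. This is indefinite, because $\lambda_e(u)$ takes all complex values there. Hence $\lambda_e(t)=0$, and $\Sigma'$ is $\Sigma$ or $\Sigma\cup\{45\}$.

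An invariant matching contains neither $i4$ nor $i5$ for $i\leq 3$, since it would contain both. So $\Sigma\cup\{45\}$ is a matching.
\end{proof}

On $\R^{20}$, consider the forms $H_e[u,w]=|\lambda_e(u)|^2+|\lambda_e(w)|^2$ and their sum $H\succ0$. For one more variable $y$, put
\[
B^*(y)=(y-3)H_{12}+(-y-3)H_{13}+\sum_{e\ne12,13}H_e .
\]
Round $B^*$ to a rational pencil $B$ such that
\begin{equation}\label{eq:round}
-\tfrac12H\preceq B(y)-B^*(y)\preceq\tfrac12H\qquad\text{for } |y|\le5 .
\end{equation}
All numbers involved, including the least eigenvalue of $H$, are algebraic of bounded degree and of bit size polynomial in $m$. So $T$ and $B$ can be computed in polynomial time.

For $e=12,13$, the plane $W_e$ contains a real vector $z_e\ne0$ with $T(t)[z_e]=0$ for all $t$. For $|y|\le5$, the bounds \eqref{eq:round} give
\begin{equation}\label{eq:choice}
B(y)[z_{12}]\ge0\ \Longrightarrow\ y\ge\tfrac52,\qquad
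B(y)[z_{13}]\ge0\ \Longrightarrow\ y\le-\tfrac52 .
\end{equation}
A real solution would have to satisfy both conditions. A twisted solution can discard one of them, but only one, because $\{12,13\}$ is not a matching.

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Let $\Phi$ have $m\geq1$ variables. Construct $T_g$ and $B_g$ from the quintics $f_g$ of Lemma~\ref{lem:quintics}. Represent the $g$-th Boolean variable by $y_g$ and its negation by $-y_g$. Let $\Delta(y)$ be the diagonal pencil with entries $5\pm y_g$ for all $g$ and, for each clause, $5$ plus the sum of its three literals. We define
\[
A(t,y)=\bigoplus_{g=1}^m\big(T_g(t_g)+B_g(y_g)\big)\oplus\Delta(y).
\]
The four affine functions $5\pm y_1$, $B_1(y_1)[z_{12}]$ and $B_1(y_1)[z_{13}]$ have the form $A[z]$ with $z$ real. By \eqref{eq:choice}, they are never all nonnegative. Farkas' lemma gives a real linear certificate, so $A$ is strongly infeasible.

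For a tuple $\Sigma=(\Sigma_1,\dots,\Sigma_m)$ of edge sets, let $V(\Sigma)$ be the sum of the spaces $W(\Sigma_g)$ in the $m$ gadgets, the coordinate space of $\Delta$, and the line through $e_{d+1}$.

\emph{Suppose that $\Phi$ is satisfiable.} Encode a satisfying assignment by $y\in\{\pm4\}^m$. Let $\epsilon_g$ be the edge $13$ if $y_g=4$ and the edge $12$ if $y_g=-4$. Let $K\subset\R$ be the field generated by the coefficients of the $m$ forms $\lambda_{\epsilon_g}$. Define $t_g$ by $\lambda_{\epsilon_g}(t_g)=1$ and $\lambda_e(t_g)=0$ for $e\ne \epsilon_g$. It is fixed by the stabilizer of $\epsilon_g$, so $t_g\in K^{10}$.

The form $X=\bigoplus_gT_g(t_g)\oplus0\in\Lh_K$ has kernel $V=V(\{\epsilon_1\},\dots,\{\epsilon_m\})$. Some element of $S_5^m$ maps every $\epsilon_g$ to $45$. It induces a real embedding of $K$ under which $X$ is positive semidefinite. So $\Lh_K/V$ is definite at this ordering. By \eqref{eq:round} and since $\Delta(y)\succ0$, the form $A(0,y)\oplus1$ is positive definite on $V$ under the inclusion $K\subset\R$. Hence $\Lh_K$ is twisted definite, and $A$ has no rational certificate.

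\emph{Suppose that $A$ has no rational certificate.} Theorem~\ref{thm:main} and Lemma~\ref{lem:flag} give a flag $\Qb^{d+1}=V_0\supsetneq\dots\supsetneq V_k=N_{\Qb}$ and forms $X_i\in\Lh_{\Qb}$. Extend the real embedding of $K_i$ to an automorphism $\gamma_i$ of $\Qb$. Then $\gamma_iV_{i-1}$ and $\gamma_iX_i$ are real, and $\gamma_iX_i$ is positive semidefinite on $\gamma_iV_{i-1}$ with kernel $\gamma_iV_i$. Since $e_{d+1}\notin V_k$, there is a first index $j$ with $x_0(X_j)\ne0$.

We claim that for every $i<j$, the space $V_i$ is of the form $V(\Sigma)$ for a tuple $\Sigma$ of matchings. This property is Galois invariant, and it holds for $i=0$. Assume it for $i-1$, and write $\gamma_iV_{i-1}=V(\Sigma)$. This space is real, so each $\Sigma_g$ is invariant under $(4\,5)$. As $i<j$, the form $\gamma_iX_i$ is the linear part of $A$ at a real point $(t,y)$. Its diagonal entries $\pm y_g$ are nonnegative, so $y=0$. Lemma~\ref{lem:gadget} now proves the claim for $i$.

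Thus $\gamma_jV_{j-1}=V(\Sigma)$ for a tuple of matchings. After scaling $\gamma_jX_j$ by a positive number, we obtain a real point $(t,y)$ such that $A(t,y)\oplus1$ is positive semidefinite on $V(\Sigma)$. In particular $\Delta(y)\succeq0$. Each matching $\Sigma_g$ omits $12$ or $13$, so $|y_g|\ge5/2$ by \eqref{eq:choice}. A clause with three negative literals would give $\Delta(y)$ an entry of at most $5-15/2<0$. So the signs of the $y_g$ satisfy $\Phi$.
\end{proof}

\section{Polynomial inequalities}\label{sec:poly}
In this last section, $G$ is any symmetric matrix over $\Q[x]$. A system $g_1\ge0,\dots,g_s\ge0$ corresponds to $G=\diag(g_1,\dots,g_s)$.

Let $F$ be $\Q$ or $\R$, and write $\Sigma^2$ for the sums of squares in $F[x]$. A quadratic module $M\subset F[x]$ is \emph{Archimedean} if it contains $r-\|x\|^2$ for some $r\in\N$. Equivalently, for every $g\in F[x]$ it contains $c-g$ for some $c\in\N$ \cite[\S5.2]{Marshall}. We need an argument of Jacobi and Prestel \cite{JP01}, which we repeat to show that it works over $\Q$.

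\begin{Lem}\label{lem:JP}
Let $f=r-\|x\|^2$ with $r\in\N$. If $-1\in M-f\,\Sigma^2$, then $M$ is Archimedean.
\end{Lem}

\begin{proof}
The quadratic module $M-f\Sigma^2$ is all of $F[x]$. It contains $f$, so $(1+\sigma)f\in M$ for some $\sigma\in\Sigma^2$. The module $M'=M+f\Sigma^2$ is Archimedean, so it contains $c-\sigma$ for some $c\in\N$. As $(1+\sigma)M'\subset M$, the module $M$ contains $(1+\sigma)(c-\sigma)+(c/2-\sigma)^2=c'-\sigma$, where $c'=c+c^2/4$. Hence it contains $(1+\sigma)f+\sigma\|x\|^2+r(c'-\sigma)=f+rc'$.
\end{proof}

\subsection{A question of Powers}
\begin{Thm}\label{thm:powers}
Let $p=x^2-2y^2$ and $G=\diag(g_1,\dots,g_4)$, where
\[
g_1=x-1,\qquad g_2=y-1,\qquad g_3=x(p-x+3),\qquad g_4=-yp .
\]
The set $\{G\succeq0\}\subset\R^2$ has nonempty interior, and $M_\R(G)$ is Archimedean. The module $M_\Q(G)$ is not Archimedean.
\end{Thm}

\begin{proof}
All $g_i$ are positive at $(1.1,\,1.1)$. Their leading forms are $x$, $y$, $xp$ and $-yp$. By Lemma~\ref{lem:descent}, the polynomial $\sum_i\sigma_ig_i$ has odd degree whenever the $\sigma_i$ are rational sums of squares, not all zero. So a nonzero element of $M_\Q(G)$ either has odd degree, or its leading form is a sum of squares. This excludes $r-x^2-y^2$.

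Suppose that $M_\R(G)$ is not Archimedean. By Lemma~\ref{lem:JP} and Theorem~\ref{thm:semi}(1), there are a field $E\supset\R$, a semiordering $S$ of $E$ and elements $x,y\in E$ such that $S$ contains $g_1,\dots,g_4$ and $x^2+y^2-23$. Then $x,y\in S$ and $y\ne0$. Put $\ell=x-\sqrt2y$. From $g_4+y\ell^2=-2\sqrt2\,y^2\ell$ we get $-\ell\in S$, and therefore
\[
3x-x^2=g_3+x\ell^2-2x^2\ell\in S .
\]
Adding $(x-3)^2$ to this element and to its double shows that $3-x$ and $9-x^2$ lie in $S$. Hence $S$ contains
\[
g_3+2y^2g_1+(x^2+3)(3-x)+4(9-x^2)+2(x^2+y^2-23)=-1,
\]
a contradiction.
\end{proof}

\subsection{Minors of size two}
Let $\wedge^2G$ be the matrix of $2\times2$ minors of $G$. It is positive semidefinite wherever $G$ is. For diagonal $G$, it is diagonal with entries $g_ig_j$, $i<j$.

\begin{Thm}\label{thm:minors}
Let $G$ be a symmetric matrix over $\Q[x]$, and put $M=M_\Q(G\oplus\wedge^2G)$.
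\begin{enumerate}
\item If $-1\in M_\R(G)$, then $-1\in M$.
\item If $M_\R(G)$ is Archimedean, then so is $M$.
\end{enumerate}
In particular, a rational pencil $A$ is infeasible if and only if $-1\in M_\Q(A\oplus\wedge^2A)$.
\end{Thm}

\begin{proof}
We have $-h\in M_\R(G)$, where $h=1$ in case (1) and $h=\|x\|^2-r$ with $r\in\N$ in case (2). By Tarski's transfer principle, $-h\in M_{R_0}(G)$, where $R_0$ is the field of real algebraic numbers. It suffices to prove that $-1\in M+(h-1)\Sigma^2$. This is the claim in case (1), and it implies the claim in case (2) by Lemma~\ref{lem:JP}.

Suppose not. Theorem~\ref{thm:semi} gives a field $E=\Q(\xi)$, a semiordering $S$, and a valuation ring $\cO$ with residue field $k\subset\R$. Let $\Gamma$ be the value group. Let $E'$ be the unramified extension of the henselization of $E$ whose residue field is the algebraic closure of $k$ in $\R$. Its value group is $\Gamma$. By Hensel's lemma, $E'$ contains a copy of $R_0$, and every unit with positive residue is a square in $E'$.

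The element $h(\xi)$ is a nonzero square in $E'$. This is clear in case (1). In case (2), if all $\xi_i$ lie in $\cO$, then the residue of $h(\xi)$ is at least $1$, because $h(\xi)-1\in S$. Otherwise, take $\xi_i$ of least value. The residue of $h(\xi)/\xi_i^2$ is then $1$ plus a sum of squares.

Diagonalize $G(\xi)$ by a congruence over $E$. Let $a_1,\dots,a_m$ be the nonzero diagonal entries, and put $a_0=1$. The induced congruence diagonalizes $\wedge^2G(\xi)$, so $a_ia_j\in S$ for all $0\le i,j\le m$. If the values of $a_i$ and $a_j$ agree modulo $2\Gamma$, then $a_ia_j$ is a square times a unit in $S$. Such a unit has positive residue, so $a_ia_j$ is a square in $E'$.

It follows that every sum of values of $\diag(a_0,\dots,a_m)$ over $E'$ has the form $\sum_bb\,\sigma_b$, where the $\sigma_b$ are sums of squares and the values of the elements $b$ are distinct modulo $2\Gamma$. Since the residue field is real, a sum of squares that are not all zero is nonzero and has value in $2\Gamma$. So $\diag(a_0,\dots,a_m)$ is strongly anisotropic over $E'$.

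On the other hand, evaluating $-h\in M_{R_0}(G)$ at $\xi$ gives
\[
h(\xi)+\sum_ip_i(\xi)^2+\sum_jG(\xi)[v_j(\xi)]=0
\]
in $E'$. As $h(\xi)$ is a nonzero square, this is a contradiction. The last assertion follows from (1) and the theorem of Klep and Schweighofer.
\end{proof}

\begin{Exm}[Example~\ref{exm:wedges} continued]
For the two wedges, the minors give the rational identity $-1=\tfrac12\det A'+\det A''+2(x-1)$.
\end{Exm}

\appendix
\section{Semiorderings and valuations}\label{sec:app}
We state the two results from real algebra that we used, and we verify the properties of admissible fields. A \emph{quadratic module} in a ring is a subset that contains $1$ and is closed under addition and under multiplication by squares. A \emph{semiordering} of a field $E$ is a quadratic module $S$ with $S\cup-S=E$ and $S\cap-S=\{0\}$.

\begin{Thm}[{see \cite[\S5.3]{Marshall} and \cite[Chapter~5]{PD}}]\label{thm:semi}\
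\begin{enumerate}
\item Let $M\subset F[x]$ be a quadratic module with $-1\notin M$. Then there are a field $E=F(\xi_1,\dots,\xi_n)$ and a semiordering $S$ of $E$ such that $g(\xi)\in S$ for all $g\in M$.
\item If $S$ is a semiordering of $E$, then $\cO=\{a\in E: r\pm a\in S\text{ for some }r\in\N\}$ is a valuation ring of $E$. Its residue field embeds into $\R$ in such a way that all elements of $S\cap\cO$ have nonnegative residue.
\end{enumerate}
\end{Thm}

\begin{Thm}[{Br\"ocker \cite{Broecker}, Prestel \cite[\S8]{Prestel}}]\label{thm:BP}
A strongly anisotropic form on a nonzero vector space over a field $E$ remains strongly anisotropic over some real closure of $E$, or over the henselization of $E$ at some nontrivial real valuation.
\end{Thm}

\begin{Lem}\label{lem:admissible}\
\begin{enumerate}
\item A finite extension $K$ of an admissible field $F$ is admissible.
\item Let $F$ be an ordered field that is dense in its real closure $R$ and whose positive elements are sums of squares. Then $F$ is admissible.
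\end{enumerate}
\end{Lem}

\begin{proof}
We use the standard facts on orderings and valuations in \cite[\S2.2 and \S4.3]{EP}.

(1) A nontrivial real valuation of $K$ restricts to a nontrivial real valuation of $F$. The henselization of $K$ can be ordered, and it is algebraic over the henselization of $F$, which is real closed. So the two coincide.

(2) Let $\cO$ be the ring of a nontrivial real valuation of $F$. By the Baer--Krull theorem, $\cO$ is convex for some ordering of $F$, and $F$ has only one. The convex hull of $\cO$ in $R$ is a valuation ring extending $\cO$, with real closed residue field and divisible value group. Its maximal ideal $\mathfrak m$ is nonzero and convex. By density, $a(1+\mathfrak m)$ meets $F$ for every nonzero $a\in R$. So $F$ has the same residue field and value group as $R$, and so does its henselization. A henselian field with real closed residue field and divisible value group is real closed.
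\end{proof}

\end{document}
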